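\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On a Tail Bound from Root-Finding:\\ Exact Asymptotics Beyond Exponential Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $E_1,E_2,\ldots$ be iid positive random variables with distribution function $F$, and let
$$X=\prod_{i=1}^{\infty}\min\{E_1+\cdots+E_i,1\}.$$
For exponential steps, which occur in root-finding for randomly growing trees, Justice and Shyamalkumar determined $\log\PP(X\le t)$ up to an error $O(\log L)$, where $L=\log(1/t)$. We remove both this error and the exponential assumption. If $F(x)\sim cx^{\alpha}$ as $x\downarrow0$, with a relative error that satisfies a Dini condition, then
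$$\PP(X\le t)\sim C_F\,t^{\alpha}L^{-3/4}e^{2\sqrt{\Lambda L}}\qquad(t\downarrow0).$$
Here $\Lambda$ is an explicit function of $\alpha$ and $c$, and $C_F$ is determined by a convolution equation. No density is required. When $F(x)/x^\alpha$ is monotone near zero, the Dini condition is also necessary. Separately, we show that $F(x)\le cx^\alpha$ on $(0,1)$ implies $\PP(X\le t)\le c\,t^\alpha e^{2\sqrt{\Lambda L}}$ for every $t\in(0,1)$.
\end{abstract}

\section{Introduction}

Tail estimates are often first proved for a distribution that permits exact computation, and it is then natural to ask how much of the answer is special to that distribution. We take up this question for an estimate from the study of randomly growing trees. Such a tree acquires its vertices one at a time, and a root-finding algorithm must use the unlabeled tree to name a small set of vertices that is likely to contain the oldest one. Ranking the vertices by products of subtree sizes leads to the random variable
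\begin{equation}\label{X}
X=\prod_{i=1}^{\infty}\min\{S_i,1\},\qquad S_i=E_1+\cdots+E_i,
\end{equation}
where the steps $E_1,E_2,\ldots$ are iid and positive. For $\mathrm{Exp}(1)$ steps, Bubeck, Devroye and Lugosi \cite{BDL} proved that $\PP(X\le t)\le6t^{1/4}$ and applied this to uniform attachment trees. Devroye and Reddad \cite{DR} used the inequality for seed-finding. Khim and Loh \cite{KL} treated the steps $-\log B_k$ with $B_k\sim\Beta(\lambda,1)$, which are again exponential. Justice and Shyamalkumar \cite{JS} then studied $X$ in its own right and obtained the following. Here and throughout, $L=\log(1/t)$.

\vspace{2mm}

\noindent\textbf{Theorems 1 and 3 from \cite{JS}}: If the steps are $\mathrm{Exp}(\lambda)$, then
\begin{align}
\PP(X\le t)&\le\exp\big\{-(\sqrt L-\sqrt\lambda)_+^2\big\}&&(0<t<1),\label{JS1}\\
\log\PP(X\le t)&=-(\sqrt L-\sqrt\lambda)^2+O(\log L)&&(t\downarrow0).\label{JS2}
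\end{align}

\vspace{2mm}

Both results rest on the fact that the $S_i$ form a Poisson process. In particular, \cite{JS} shows that $\PP(X\le t)$ is the probability that a $\mathrm{Pois}(\lambda)$ variable exceeds an independent $\mathrm{Pois}(L)$ variable. That probability is a complementary Marcum $Q$-function, so the error in \eqref{JS2} can be removed by the expansions of Temme \cite{Temme}; see also \cite[Sections 2.1 and 4.1]{GST}. This route is confined to exponential steps, and we know of no counterpart of \eqref{JS2} for other step distributions. Later work on root-finding has concentrated on the size of the output set, for which Addario-Berry et al.\ \cite{AFKLT} obtained the optimal form $\exp\{O(\sqrt{\log(1/\epsilon)})\}$ at error probability $\epsilon$ under uniform attachment. Our concern is only with the tail of $X$.

In this paper the steps have a distribution function $F$ with $F(0)=0$ that may have atoms or a singular part, and no moments are assumed. For the asymptotic results we suppose that, for some $\alpha,c>0$,
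\begin{equation}\label{P}
F(x)\sim cx^\alpha\qquad(x\downarrow0).\tag{P}
\end{equation}
The main theorem requires the stronger Dini condition
\begin{equation}\label{D}
\int_0^1\frac{\varepsilon(x)}{x}\,dx<\infty,\qquad\text{where}\quad\varepsilon(x)=\sup_{0<y\le x}\left|\frac{F(y)}{cy^\alpha}-1\right|.\tag{D}
\end{equation}
This holds whenever $F(x)=cx^\alpha+O(x^{\alpha'})$ for some $\alpha'>\alpha$. It therefore covers all gamma, beta and Weibull steps, as well as $-\log B$ for any beta variable $B$. To describe the answer, let
\begin{equation}\label{constants}
\phi(u)=\frac{\Gamma(u+\alpha)}{\Gamma(u)\Gamma(\alpha+1)},\qquad\theta=\phi^{-1}(c),\qquad\Lambda=\int_0^\theta\log\frac{c}{\phi(u)}\,du=\int_0^c\frac{\phi^{-1}(y)}{y}\,dy.
\end{equation}
The function $\phi$ increases continuously from $\phi(0)=0$ to infinity, so $\theta$ and $\Lambda$ are well defined and positive. When $\alpha=1$, both equal $c$. Our main result, Theorem \ref{main}, states that under \eqref{D},
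\begin{equation}\label{intro}
\PP(X\le t)\sim C_F\,t^\alpha L^{-3/4}e^{2\sqrt{\Lambda L}}\qquad(t\downarrow0),
\end{equation}
and it identifies $C_F$. Thus the step distribution affects the tail only through $\alpha$, $c$ and a constant factor.

We start with a representation by independent beta variables, which takes the place of the Poisson process. It gives an analogue of \eqref{JS1} for every $F$ satisfying $F(x)\le cx^\alpha$ on $(0,1)$. We next find the behavior of the negative moments of $X$ near their critical order and deduce \eqref{intro}. Finally, we show that \eqref{P} alone determines the first two terms of $\log\PP(X\le t)$, and that \eqref{D} is necessary for \eqref{intro} when $F(x)/x^\alpha$ is monotone near zero.

\section{A Beta Representation and a Nonasymptotic Bound}

Fix $\alpha,c>0$ and put $b=c^{-1/\alpha}$. Let $V_1,V_2,\ldots$ be iid with distribution function $cx^\alpha$ on $(0,b)$, and write
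$$T_n=V_1+\cdots+V_n,\qquad R_i=T_i/T_{i+1}.$$
We always construct the steps by the quantile coupling
$$E_i=q(V_i),\qquad q(v)=\inf\{x:F(x)\ge cv^\alpha\}\quad(0<v<b),$$
so that $q(v)\le x$ if and only if $cv^\alpha\le F(x)$. The parameters $\delta\in(0,\alpha]$ and $\beta$ are always related by
$$\beta=\alpha-\delta.$$
For $0<s\le b$, let $\PP_{n,s}$ be the law of $(T_1,\ldots,T_n)$ under which
$$T_n/s\sim\Beta(n\delta,1)\quad\text{and}\quad R_i\sim\Beta(i\delta,\alpha),\ 1\le i<n,\quad\text{are independent}.$$
We write $\EE_{n,s}$ for its expectation, regarding $V_i$, $E_i$ and $S_i$ for $i\le n$ as functions of $(T_1,\ldots,T_n)$. The first lemma comes from the classical change of variables behind Dirichlet's integral.

\begin{lemma}\label{rep}
The density of $(T_n,R_1,\ldots,R_{n-1})$ at $(x,r_1,\ldots,r_{n-1})$ is at most
\begin{equation}\label{density}
(\alpha c)^nx^{n\alpha-1}\prod_{i<n}r_i^{i\alpha-1}(1-r_i)^{\alpha-1},
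\end{equation}
with equality for $x\le b$. For $0<s\le b$ and any measurable $h=h(T_1,\ldots,T_n)\ge0$,
\begin{equation}\label{tilt}
\EE\big[(T_1\cdots T_n)^{-\beta}h;\,T_n\le s\big]=w_ns^{n\delta}\,\EE_{n,s}[h],\qquad w_n=\frac{\alpha c}{n\delta}\prod_{i<n}\frac{c}{\phi(i\delta)}.
\end{equation}
\end{lemma}

\begin{proof}
The density of $(V_1,\ldots,V_n)$ is at most $(\alpha c)^n\prod_iv_i^{\alpha-1}$, with equality if $\sum_iv_i\le b$. In the new coordinates, $T_i=xr_i\cdots r_{n-1}$, $V_1=T_1$ and $V_{i+1}=T_{i+1}(1-r_i)$. The Jacobian is $T_2\cdots T_n$, and
\begin{equation}\label{product}
T_1\cdots T_n=x^n\prod_{i<n}r_i^i.
\end{equation}
This gives \eqref{density}. Multiplication by $(T_1\cdots T_n)^{-\beta}$ turns the exponents $n\alpha-1$ and $i\alpha-1$ into $n\delta-1$ and $i\delta-1$. Since $\alpha\int_0^1r^{u-1}(1-r)^{\alpha-1}dr=1/\phi(u)$, we obtain \eqref{tilt}.
\end{proof}

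The lemma leads to a bound that holds for all $t$ and needs only one-sided information about $F$.

\begin{theorem}\label{bound}
If $F(x)\le cx^\alpha$ for all $x\in(0,1)$, then for all $t\in(0,1)$,
\begin{equation}\label{nonasymp}
\PP(X\le t)\le c\,t^\alpha e^{2\sqrt{\Lambda L}}.
\end{equation}
\end{theorem}

\begin{proof}
If $L\le\Lambda/\alpha^2$, then the right side is at least $c$, while $\PP(X\le t)\le\PP(E_1<1)\le c$. We may therefore assume that $\delta=\sqrt{\Lambda/L}<\alpha$. The hypothesis gives $q(v)\ge\min\{v,1\}$, hence $\min\{S_i,1\}\ge\min\{T_i,1\}$, so it suffices to treat the case $E_i=V_i$.

Suppose that $X\le t$, and let $n$ be the first index with $\prod_{i\le n}\min\{T_i,1\}\le t$. Then $T_n<1$, and $W=\prod_{i<n}R_i^i=\prod_{i<n}(T_i/T_n)$ satisfies $W>t$ and $T_n^nW\le t$. We integrate \eqref{density} over this region. The integral in $x$ contributes $(t/W)^\alpha/(n\alpha)$, which is at most $(t/W)^\beta/(n\alpha)$ because $W>t$. Integrating over all the $r_i$ and summing over $n$ gives
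\begin{equation}\label{Z}
\PP(X\le t)\le c\,t^\beta Z(c),\qquad Z(y)=\sum_{n\ge0}\frac1{n+1}\prod_{i=1}^n\frac{y}{\phi(i\delta)}.
\end{equation}

The series $Z$ is entire because $\phi(u)\to\infty$. Fix $y>0$, and let $N$ be a random variable whose probabilities $p_n$ are proportional to the terms of $Z(y)$. Summing the identity $(n+1)\phi(n\delta)p_n=ynp_{n-1}$ over $n\ge1$ yields
$$\EE[(N+1)\phi(N\delta)]=y\,\EE[N+1].$$
The function $(u+\delta)\phi(u)$ is convex on $[0,\infty)$ by Lemma \ref{convex} in the appendix. Indeed, if $\alpha\ge1$, then $\phi$ is increasing and convex. If $\alpha<1$, then the function equals $(u+\alpha)\phi(u)-\beta\phi(u)$, where $(u+\alpha)\phi(u)$ is a positive multiple of the convex function $\Gamma(u+\alpha+1)/\Gamma(u)$ and $\phi$ is concave. Jensen's inequality now gives $\phi(\delta\,\EE N)\le y$. Hence
$$\frac{yZ'(y)}{Z(y)}=\EE N\le\frac{\phi^{-1}(y)}{\delta}.$$
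As $Z(0)=1$, it follows from \eqref{constants} that $Z(c)\le e^{\Lambda/\delta}$. Substituting this in \eqref{Z} proves \eqref{nonasymp}.
\end{proof}

\begin{remark}
For $\mathrm{Exp}(\lambda)$ steps and $L\ge\lambda$, the bounds \eqref{JS1} and \eqref{nonasymp} are $e^{-\lambda}te^{2\sqrt{\lambda L}}$ and $\lambda te^{2\sqrt{\lambda L}}$. The rate in \eqref{JS1} therefore holds for every step distribution with a density bounded by $\lambda$. Products of gamma ratios like those in \eqref{Z} also occur as coefficients of Kilbas--Saigo functions, whose connection with beta products is studied in \cite{BSV}.
\end{remark}

\section{Exact Asymptotics}

We assume \eqref{P} throughout this section and put $M(\beta)=\EE[X^{-\beta}]$. There is no longer a closed form for $M(\beta)$, so our first task is to find its behavior as $\delta\downarrow0$. We will use the standard fact that, for any iid positive steps,
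\begin{equation}\label{renewal}
\sum_{n\ge0}z^n\,\PP(S_n\le x)<\infty\qquad\text{for all }z,x>0.
\end{equation}
It follows from $\PP(S_n\le x)\le e^{yx}(\EE e^{-yE_1})^n$ with $y$ large, and it shows that the number of partial sums in $[0,x]$ has all exponential moments.

Two further estimates are proved in the appendix. The first concerns the weights $w_n$. Let
$$\mu=\phi'(\theta)/\phi(\theta),\qquad\gamma=\sqrt{\alpha c/\mu},\qquad\CC=\{n\ge1:\theta/2\le n\delta\le3\theta/2\}.$$
By Lemma \ref{weights}, there is a $\kappa>0$ such that for each $s\in(0,1]$, as $\delta\downarrow0$,
\begin{equation}\label{w}
\sum_{n\in\CC}w_ns^{n\delta}\sim\gamma\,\frac{s^\theta}{\theta}\,e^{\Lambda/\delta},\qquad\sum_{n\notin\CC}w_ne^{\kappa n}=O\big(e^{(\Lambda-\kappa)/\delta}\big).
\end{equation}
The second concerns the accuracy of the coupling, which we measure by
$$\omega(v)=\sup_{0<y\le v}|\log(q(y)/y)|.$$
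By Lemma \ref{coupling}, $\omega(v)\to0$ as $v\downarrow0$, and \eqref{D} holds if and only if $\omega(v)/v$ is integrable at zero. Call $s>0$ \emph{admissible} if $2s<\min\{1,b\}$ and $\omega(2s)<\min\{\log2,\kappa/\alpha\}$, as is the case for all small $s$. For such $s$, the same lemma gives
\begin{equation}\label{inclusion}
\{T_n\le s_-\}\subseteq\{S_n\le s\}\subseteq\{T_n\le s_+\},\qquad s_\pm=se^{\pm\omega(2s)}<2s.
\end{equation}
Also, by the definition of $\omega$, the sum $\Delta_n=\sum_{i\le n}\log(T_i/S_i)$ satisfies
\begin{equation}\label{Delta}
|\Delta_n|\le\sum_{i\le n}\omega(T_i)\le n\,\omega(2s)\le\kappa n/\alpha\qquad\text{on }\{T_n\le2s\}.
\end{equation}

Finally, let $\Pi_n=S_1\cdots S_n$, with $S_0=0$ and $\Pi_0=1$, and define the measure
$$\nu_\beta(dx)=\sum_{n\ge1}\EE\big[\Pi_n^{-\beta};\,S_n\in dx\big].$$
For any measure $\nu$ on $[0,\infty)$, we write $\nu(x)$ for $\nu([0,x])$.

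\begin{lemma}\label{basic}
Let $s$ be admissible and let $x>0$. There is a constant $C_{s,x}$, not depending on $\beta$, such that
\begin{equation}\label{telescope}
M(\beta)=1+\int_0^1(1-y^\beta)\,\nu_\beta(dy),\qquad\nu_\beta(x)\le C_{s,x}\big(1+\nu_\beta(s)\big).
\end{equation}
Moreover, as $\delta\downarrow0$,
\begin{equation}\label{sandwich}
\sum_{n\in\CC}w_ns_-^{n\delta}\,\EE_{n,s_-}\big[e^{\beta\Delta_n}\big]\le\nu_\beta(s)\le\sum_{n\in\CC}w_ns_+^{n\delta}\,\EE_{n,s_+}\big[e^{\beta\Delta_n}\big]+o\big(e^{\Lambda/\delta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Pi_n^{-\beta}-\Pi_{n-1}^{-\beta}=\Pi_n^{-\beta}(1-S_n^\beta)$, we have $X^{-\beta}=1+\sum_{n\ge1}\Pi_n^{-\beta}(1-S_n^\beta)_+$. This gives the formula for $M(\beta)$. By considering the last $k\le n$ with $S_k\le s$, we see that
$$\Pi_n^{-\beta}\one\{S_n\le x\}\le\sum_{k=0}^n\Pi_k^{-\beta}\one\{S_k\le s\}\,s^{-\alpha(n-k)}\one\{S_n-S_k\le x\}.$$
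By independence we may thus take $C_{s,x}=\sum_{j\ge0}s^{-\alpha j}\PP(S_j\le x)$, which is finite by \eqref{renewal}. For \eqref{sandwich}, write $\Pi_n^{-\beta}=(T_1\cdots T_n)^{-\beta}e^{\beta\Delta_n}$ and apply \eqref{inclusion} and \eqref{tilt}. The terms with $n\notin\CC$ are controlled by \eqref{Delta} and \eqref{w}.
\end{proof}

We can now determine the moments, and with them the constant in the main theorem.

\begin{theorem}\label{moments}
Assume \eqref{D}. There is a unique locally finite measure $\nu$ on $[0,\infty)$ such that
\begin{equation}\label{nu}
x^\alpha\,\nu(dx)=(\nu*F)(dx)\qquad\text{and}\qquad\nu(x)\sim x^\theta/\theta\quad(x\downarrow0).
\end{equation}
As $\delta\downarrow0$, we have
\begin{equation}\label{A}
M(\alpha-\delta)\sim Ae^{\Lambda/\delta},\qquad\text{where}\quad A=\gamma\int_0^1(1-x^\alpha)\,\nu(dx)\in(0,\infty).
\end{equation}
\end{theorem}

\begin{proof}
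\emph{Behavior near zero.} Let $B_1,B_2,\ldots$ be iid $\Beta(2\theta,\alpha)$, and for admissible $s$ put
$$D(s)=\EE\exp\Big\{\alpha\sum_{j\ge0}\omega(2sB_1\cdots B_j)\Big\}.$$
We claim that $D(s)\to1$ as $s\downarrow0$. Let $N_l$ be the number of $j\ge0$ with $B_1\cdots B_j\in(e^{-l-1},e^{-l}]$. By the strong Markov property, $N_l$ is stochastically at most $N_0$. By \eqref{renewal} for the steps $-\log B_j$, we have $\EE e^{\alpha N_0}<\infty$. Put $\omega_l=\omega(2se^{-l})$. By \eqref{D},
$$\bar\omega:=\sum_{l\ge0}\omega_l\le\omega(2s)+\int_0^{2s}\frac{\omega(v)}v\,dv\longrightarrow0\qquad(s\downarrow0).$$
Once $\bar\omega\le1$, convexity gives $\exp\{\alpha\sum_l\omega_lN_l\}\le1+\sum_l\omega_le^{\alpha N_l}$. Hence $1\le D(s)\le1+\bar\omega\,\EE e^{\alpha N_0}$, which proves the claim.

The law $\Beta(u,\alpha)$ is stochastically increasing in $u$, and $T_{n-j}=T_nR_{n-1}\cdots R_{n-j}$. For $n\in\CC$, the first inequality in \eqref{Delta} therefore gives $\EE_{n,s_\pm}[e^{\alpha|\Delta_n|}]\le D(s)$. Together with Jensen's inequality, this places $\EE_{n,s_\pm}[e^{\beta\Delta_n}]$ between $1/D(s)$ and $D(s)$. Set $\tilde\nu_\beta=\gamma^{-1}e^{-\Lambda/\delta}\nu_\beta$. From \eqref{sandwich} and \eqref{w} we obtain, for all small $s$,
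\begin{equation}\label{nearzero}
\frac{s_-^\theta}{\theta D(s)}\le\liminf_{\delta\downarrow0}\tilde\nu_\beta(s)\le\limsup_{\delta\downarrow0}\tilde\nu_\beta(s)\le\frac{D(s)s_+^\theta}{\theta}.
\end{equation}

\emph{Existence.} By \eqref{nearzero} and \eqref{telescope}, $\tilde\nu_\beta(x)$ stays bounded as $\delta\downarrow0$ for each $x$. Every sequence $\delta\downarrow0$ thus has a subsequence along which $\tilde\nu_\beta$ converges vaguely on $[0,\infty)$. Any limit $\nu$ satisfies $\nu(x)\sim x^\theta/\theta$ by \eqref{nearzero}. For continuous $h$ with compact support in $[0,\infty)$, the definition of $\nu_\beta$ gives
$$\int h(x)x^\beta\,\nu_\beta(dx)=\int h\,dF+\int\!\!\int h(x+y)\,F(dy)\,\nu_\beta(dx).$$
The function $x\mapsto\int h(x+y)F(dy)$ is also continuous with compact support, and $x^\beta\to x^\alpha$ locally uniformly. Dividing by $\gamma e^{\Lambda/\delta}$ and passing to the limit shows that $\nu$ solves \eqref{nu}.

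\emph{Uniqueness.} Any solution of \eqref{nu} has no atom at zero, so by Tonelli's theorem it satisfies
\begin{equation}\label{volterra}
\nu(x)=x^{-\alpha}(\nu*F)(x)+\alpha\int_0^xy^{-\alpha-1}(\nu*F)(y)\,dy\qquad(x>0).
\end{equation}
Let $\nu_1,\nu_2$ be solutions, let $k>1$, and put $\rho(x)=\sup_{y\le x}(\nu_1(y)-k\nu_2(y))_+$. Both $\rho$ and $(\rho*F)(x)=\int_{[0,x]}\rho(x-y)F(dy)$ are nondecreasing and vanish on some interval $[0,x_0]$ with $x_0>0$. Hence \eqref{volterra} gives $\rho\le x_0^{-\alpha}\rho*F$. Iterating, we get
$$\rho(x)\le x_0^{-n\alpha}\,\PP(S_n\le x)\,\rho(x)\qquad\text{for all }n,$$
and so $\rho=0$ by \eqref{renewal}. Letting $k\downarrow1$ and exchanging $\nu_1$ and $\nu_2$ shows that $\nu_1=\nu_2$.

It follows that $\tilde\nu_\beta\to\nu$ vaguely as $\delta\downarrow0$, and \eqref{A} now follows from \eqref{telescope}.
\end{proof}

To pass from moments to tails, we combine exponential tilting with a local limit theorem, in the manner of Bahadur and Ranga Rao \cite{BR} and of Chaganty and Sethuraman \cite{CS}. The difficulty is that $-\log X$ is a sum of dependent terms and need not have a density. We overcome it by showing that, after tilting, a long initial block of steps is so small that it can be replaced by the corresponding $V_i$ at a cost of $o(1)$. Lemma \ref{rep} then supplies both independence and smoothness.

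\begin{theorem}\label{main}
Assume \eqref{D}, and let $\Lambda$ and $A$ be as in \eqref{constants} and \eqref{A}. Then, as $t\downarrow0$,
\begin{equation}\label{exact}
\PP(X\le t)\sim\frac{A\,\Lambda^{1/4}}{2\alpha\sqrt\pi}\;t^\alpha L^{-3/4}e^{2\sqrt{\Lambda L}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=-\log X$, $\delta=\sqrt{\Lambda/L}$ and $\sigma^2=2\Lambda/\delta^3$, and define $d\QQ=e^{\beta Y}d\PP/M(\beta)$. All limits are taken as $\delta\downarrow0$.

\emph{Step 1: a central limit theorem.} Since $\sigma\delta\to\infty$, Theorem \ref{moments} gives, for each real $z$,
$$\log\EE_\QQ\big[e^{z(Y-L)/\sigma}\big]=\frac{\Lambda}{\delta-z/\sigma}-\frac\Lambda\delta-\frac{zL}\sigma+o(1)=\frac{z^2}2+o(1).$$
Thus $(Y-L)/\sigma$ is asymptotically standard normal under $\QQ$.

\emph{Step 2: the initial steps are very small.} Let
$$J=\Big\lfloor\frac\theta{4\delta}\Big\rfloor,\qquad K=\Big\lceil\frac{3\theta}\delta\Big\rceil,\qquad p=\frac{2\theta}{2\theta+\alpha},\qquad\eta=\theta\min\Big\{1,\frac18\log\frac1p\Big\},$$
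and let $G=\{T_J\le e^{-\eta/\delta},\ S_K-S_J\ge1\}$. We claim that for some $\kappa'>0$,
\begin{equation}\label{bad}
\QQ(G^c)=O\big(e^{-\kappa'/\delta}\big).
\end{equation}
Fix an admissible $s$ with $2\alpha\theta\,\omega(2s)\le\eta/2$. Let $H_n$ be the number of $j\ge1$ with $S_{n+j}-S_n<1$. It is independent of $(T_1,\ldots,T_n)$ and is distributed as $H_0$, which has all exponential moments. If $n\ge0$ is the last index with $S_n\le s$, then $X\ge\Pi_ns^{H_n}$. By \eqref{inclusion} and \eqref{Delta},
$$\EE[X^{-\beta};G^c]\le\EE\big[s^{-\alpha H_0}\big]+\sum_{n\ge1}e^{\alpha n\omega(2s)}\,\EE\big[(T_1\cdots T_n)^{-\beta}s^{-\alpha H_n}\one_{G^c};\,T_n\le2s\big].$$
By \eqref{tilt} and \eqref{w}, the terms with $n\notin\CC$ sum to $O(e^{(\Lambda-\kappa)/\delta})$.

Now let $n\in\CC$, so that $n-J\ge\theta/(4\delta)$ and $K-n\ge\eta/\delta$. If $S_K-S_J<1$, then $H_n\ge K-n$. Therefore
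$$\one_{G^c}\le e^{\eta/\delta}T_J+e^{H_n-\eta/\delta}.$$
Furthermore,
$$\EE_{n,2s}[T_J]\le\prod_{i=J}^{n-1}\frac{i\delta}{i\delta+\alpha}\le p^{\theta/(4\delta)}\le e^{-2\eta/\delta},\qquad e^{\alpha n\omega(2s)}\le e^{\eta/(2\delta)}.$$
By \eqref{tilt}, the $n$th term is thus $O(w_ne^{-\eta/(2\delta)})$, uniformly over $\CC$. Summing with \eqref{w} and dividing by $M(\beta)\sim Ae^{\Lambda/\delta}$ proves \eqref{bad}.

\emph{Step 3: replacing the initial steps.} Let $S_i'$ be the partial sums of the sequence $V_1,\ldots,V_J,E_{J+1},E_{J+2},\ldots$, and let $Y'=\sum_i(-\log S_i')_+$. We take $\delta$ so small that $e^{-\eta/\delta}<b$. On $G$, we have $|\log(S_i/S_i')|\le\omega(e^{-\eta/\delta})$ for every $i$, and both $S_K$ and $S_K'$ are at least $1$. Hence
\begin{equation}\label{zeta}
|Y-Y'|\le\zeta:=K\,\omega(e^{-\eta/\delta})\qquad\text{on }G.
\end{equation}
Here $\zeta\to0$, because \eqref{D} gives $\omega(v)\log(1/v)\le2\int_v^{\sqrt v}\omega(y)y^{-1}dy\to0$ as $v\downarrow0$.

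Let $M'=\EE[e^{\beta Y'};G]$ and $d\QQ'=e^{\beta Y'}\one_G\,d\PP/M'$. By \eqref{bad} and \eqref{zeta}, we have $M'\sim M(\beta)$, and the total variation distance between $\QQ'$ and $\QQ$ tends to zero. By Step 1, $(Y'-L)/\sigma$ is asymptotically standard normal under $\QQ'$.

\emph{Step 4: a local limit theorem.} On $G$, identity \eqref{product} gives
$$Y'=-\sum_{j<J}j\log R_j+Y'',$$
where $Y''$, like $\one_G$, is a function of $(T_J,V_{J+1},V_{J+2},\ldots)$. Since $T_J<b$ on $G$, the product form \eqref{density} applies with equality. Under $\QQ'$, therefore, the variables $R_1,\ldots,R_{J-1},Y''$ are independent and $R_j\sim\Beta(j\delta,\alpha)$. Let $a=\min\{\alpha,1\}$. For small $\delta$, Lemma \ref{cf} and Bernoulli's inequality give
$$\Big|\EE_{\QQ'}\big[e^{\mathrm{i}z(Y'-L)/\sigma}\big]\Big|\le\Big(1+\frac{z^2}{\sigma^2\delta^2}\Big)^{-a(J-1)/2}\le\Big(1+\frac{a(J-1)\delta}{4\Lambda}z^2\Big)^{-1}\qquad(z\in\mathbb R).$$
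As $(J-1)\delta\to\theta/4$, these characteristic functions have a common integrable bound. By Fourier inversion and dominated convergence, $(Y'-L)/\sigma$ has a density $f_\delta$ under $\QQ'$ that converges uniformly to the standard normal density. Consequently, for either choice of sign,
$$\PP(Y'\ge L\pm\zeta,\ G)=\frac{M'e^{-\beta L}}{\sigma}\int_{\pm\zeta}^\infty e^{-\beta y}f_\delta(y/\sigma)\,dy\sim\frac{M(\beta)e^{-\beta L}}{\alpha\sigma\sqrt{2\pi}}.$$
By \eqref{zeta}, $\PP(Y\ge L,\ G)$ lies between these two probabilities. The remaining part satisfies $\PP(Y\ge L,\ G^c)\le M(\beta)e^{-\beta L}\QQ(G^c)$, which is negligible by \eqref{bad}. Finally,
$$M(\beta)e^{-\beta L}\sim At^\alpha e^{2\sqrt{\Lambda L}}\qquad\text{and}\qquad\sigma=\sqrt2\,\Lambda^{-1/4}L^{3/4},$$
and \eqref{exact} follows.
\end{proof}

\begin{remark}
The constants can often be evaluated.

(a) For gamma steps with shape $\alpha$ and rate $\lambda$, we have $c=\lambda^\alpha/\Gamma(\alpha+1)$, and substitution in \eqref{nu} shows that $\nu(dx)=x^{\theta-1}e^{-\lambda x}dx$. When $\alpha=1$ this gives $A=e^{-\lambda}$, so the error term in \eqref{JS2} equals
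$$-\frac34\log L+\log\frac{\lambda^{1/4}}{2\sqrt\pi}+o(1),$$
as can also be derived from \cite{Temme}. When $\alpha=2$ it gives
$$\theta(\theta+1)=\lambda^2,\qquad\Lambda=2\theta-\log(1+\theta),\qquad A=\frac{e^{-\lambda}(\lambda+\theta+1)}{\sqrt{2\theta+1}}.$$

(b) For $\mathrm U(0,1)$ steps, we have $E_i=V_i$ and $\theta=\Lambda=\gamma=1$. By \eqref{tilt} and \eqref{w}, $\nu$ agrees with Lebesgue measure on $[0,1)$. Hence $A=1/2$ and
$$\PP(X\le t)\sim\frac{1}{4\sqrt\pi}\,tL^{-3/4}e^{2\sqrt L}.$$

(c) For the steps $-\log B_k$ with $B_k\sim\Beta(\lambda,\alpha)$, which reduce to those of \cite{KL} when $\alpha=1$, we have $c=\phi(\lambda)$. Hence $\theta=\lambda$ and $\Lambda=\int_0^\lambda\log(\phi(\lambda)/\phi(u))\,du$.
\end{remark}

Without any rate of convergence in \eqref{P}, the two leading terms survive.

\begin{corollary}\label{twoterm}
Under \eqref{P}, we have $\log\PP(X\le t)=-\alpha L+2\sqrt{\Lambda L}+o(\sqrt L)$ as $t\downarrow0$.
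\end{corollary}

\begin{proof}
Given $0<c_-<c<c_+$, choose $x_0>0$ with $c_-x^\alpha\le F(x)\le c_+x^\alpha\le1$ on $[0,x_0]$. Let $F_\pm(x)=c_\pm x^\alpha$ on $[0,x_0)$, and let $F_-=F$ and $F_+=1$ on $[x_0,\infty)$. These distribution functions satisfy \eqref{D} with constants $c_\pm$, and $F_-\le F\le F_+$. Since $X$ is nondecreasing in each step, $\PP(X\le t)$ lies between its values for $F_-$ and $F_+$. Apply Theorem \ref{main} to both and let $c_\pm\to c$, noting that $\Lambda$ is continuous in $c$.
\end{proof}

Our last result shows that \eqref{D} cannot be dropped from Theorem \ref{main}, even if one asks only for the order of magnitude. It applies, for instance, when $F(x)=x(1+1/\log(1/x))$ near zero.

\begin{theorem}\label{sharp}
Assume \eqref{P}, and suppose that $F(x)/x^\alpha$ is monotone on some interval $(0,x_0)$. Then the ratio of $\PP(X\le t)$ to $t^\alpha L^{-3/4}e^{2\sqrt{\Lambda L}}$ stays bounded away from zero and infinity as $t\downarrow0$ if and only if \eqref{D} holds.
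\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{main}. Conversely, suppose that the ratio is so bounded. By Theorem \ref{main}, for small $t$ the probability $\PP(X\le t)$ is within constant factors of its value for the steps $V_i$. We have $M(\beta)=1+\beta\int_0^1t^{-\beta-1}\PP(X\le t)\,dt$, so Theorem \ref{moments} for those steps shows that $e^{-\Lambda/\delta}M(\beta)$ stays bounded away from zero and infinity. We assume that \eqref{D} fails and derive a contradiction.

First, $q(v)/v$ is monotone near zero. Indeed, let $v$ and $kv$ be small, with $k>1$ if $F(x)/x^\alpha$ is nondecreasing and $k<1$ if it is nonincreasing. Then $F(kq(v))\ge k^\alpha F(q(v))\ge c(kv)^\alpha$, so $q(kv)\le kq(v)$. Since $q(v)/v\to1$, we can fix an admissible $s$ such that on $(0,2s]$ the difference $q(v)-v$ has constant sign and $|\log(q(v)/v)|=\omega(v)$. For $y\in[1/2,2]$, the quantities $|\log y|$ and $|y-1|$ are within a factor $2$ of each other. Hence on $\{T_n\le2s\}$,
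\begin{equation}\label{lower}
|\Delta_n|\ge\frac12\sum_{i\le n}\frac{|S_i-T_i|}{T_i}\ge\frac12\sum_{i\le n}\frac{|E_i-V_i|}{T_i}\ge\frac14\sum_{i\le n}\frac{V_i}{T_i}\,\omega(V_i).
\end{equation}

We claim that $|\Delta_n|\to\infty$ in $\PP_{n,s_\pm}$-probability as $\delta\downarrow0$, uniformly over $n\in\CC$. It suffices to consider sequences with $n\delta\to u\in[\theta/2,3\theta/2]$. For fixed $m$, the vector $(T_n,R_{n-1},\ldots,R_{n-m})$ then converges in total variation to $(\tau,B_1,\ldots,B_m)$, where $0<\tau\le2s$ and the $B_j$ are iid $\Beta(u,\alpha)$. The last $m$ terms of the final sum in \eqref{lower} therefore converge jointly in law to the first $m$ terms of
$$\sum_{j\ge1}(1-B_j)\,\omega\big(\tau B_1\cdots B_{j-1}(1-B_j)\big).$$
By the strong law of large numbers, there is a constant $C>0$ such that, almost surely, the $j$th term is at least $\frac12\one\{B_j\le1/2\}\,\omega(e^{-Cj})$ for all large $j$. These lower bounds are independent and uniformly bounded, and their means have infinite sum because \eqref{D} fails. The series thus diverges almost surely, which proves the claim.

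If $q(v)\le v$ on $(0,2s]$, then $\Delta_n\ge0$, and \eqref{sandwich} and \eqref{w} give $e^{-\Lambda/\delta}\nu_\beta(s)\to\infty$. If $q(v)\ge v$ there, then $\Delta_n\le0$, and they give $e^{-\Lambda/\delta}\nu_\beta(s)\to0$. By \eqref{telescope},
$$(1-s^\beta)\,\nu_\beta(s)\le M(\beta)\le1+C_{s,1}\big(1+\nu_\beta(s)\big).$$
Hence $e^{-\Lambda/\delta}M(\beta)$ tends to infinity or to zero, which is the desired contradiction.
\end{proof}

\section{Appendix}

We collect here the four auxiliary estimates used above. The first is a known property of the gamma function, for which we include a short proof.

\begin{lemma}\label{convex}
For $r>0$, the function $f(u)=\Gamma(u+r)/\Gamma(u)$, with $f(0)=0$, is increasing on $[0,\infty)$. It is convex if $r\ge1$ and concave if $r\le1$.
\end{lemma}

\begin{proof}
By the integral formula for the digamma function, $f'/f$ is the Laplace transform of the positive function $k(x)=(1-e^{-rx})/(1-e^{-x})$. Thus $f''/f=(f'/f)^2+(f'/f)'$ is the Laplace transform of
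$$\int_0^x\big(k(y)k(x-y)-k(x)\big)\,dy.$$
Now $k(x)$ is the slope of the chord of $z\mapsto z^r$ over $[e^{-x},1]$. If $r\ge1$, then $k$ is nonincreasing and at least $1$, so the integrand is nonnegative. If $r\le1$, then $k$ is nondecreasing and at most $1$, so the integrand is nonpositive.
\end{proof}

The next lemma is an application of Laplace's method.

\begin{lemma}\label{weights}
There is a $\kappa>0$ such that \eqref{w} holds for each $s\in(0,1]$.
\end{lemma}

\begin{proof}
The function $I(u)=\int_0^u\log(c/\phi(v))\,dv$ is strictly concave, attains its maximum $\Lambda$ at $\theta$, and has $I''(\theta)=-\mu$. We may therefore choose $\kappa>0$ so that $I(u)\le\Lambda-2\kappa(1+u)$ whenever $u\ge0$ and $|u-\theta|\ge\theta/4$. Since $\phi$ is increasing, for $\delta\le\theta/4$ and $n\notin\CC$ we have
$$w_n\le\frac{\alpha c}\delta\,e^{I((n-1)\delta)/\delta}\le\frac{\alpha c}\delta\,e^{(\Lambda-2\kappa)/\delta}e^{-2\kappa(n-1)}.$$
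This proves the second estimate in \eqref{w}.

For the first, let $g(u)=u/(\alpha\phi(u))=\Gamma(u+1)\Gamma(\alpha)/\Gamma(u+\alpha)$, which is smooth and positive on $[0,\infty)$ with $g(0)=1$. Put $u=n\delta$. Stirling's formula and the trapezoidal rule for $\log g$ give, uniformly over $n\in\CC$,
$$w_n=\frac{(\alpha c/\delta)^n}{n!}\prod_{i=0}^{n-1}g(i\delta)=(1+O(\delta))\sqrt{\frac{\delta}{2\pi ug(u)}}\;e^{I(u)/\delta}.$$
In the variable $z=(u-\theta)/\sqrt\delta$, the sum $e^{-\Lambda/\delta}\sum_{n\in\CC}w_ns^{n\delta}$ is thus a Riemann sum of mesh $\sqrt\delta$. It has a Gaussian dominating function, because $I''$ is negative and bounded away from zero on $[\theta/2,3\theta/2]$. Its limit is
$$\frac{s^\theta}{\sqrt{2\pi\theta g(\theta)}}\int_{-\infty}^\infty e^{-\mu z^2/2}\,dz=\gamma\,\frac{s^\theta}\theta,$$
where we used $g(\theta)=\theta/(\alpha c)$.
\end{proof}

We next translate the assumptions on $F$ into statements about $q$.

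\begin{lemma}\label{coupling}
Assume \eqref{P}. There is a constant $C$ such that $\omega(v)\le C\varepsilon(2v)$ and $\varepsilon(v)\le C\omega(2v)$ for all small $v$. Moreover, \eqref{inclusion} holds whenever $2s<b$ and $\omega(2s)<\log2$.
\end{lemma}

\begin{proof}
Let $v$ be so small that $\varepsilon_0=\varepsilon(2v)\le1-2^{-\alpha}$, and let $0<y\le v$. The point $x=y(1-\varepsilon_0)^{-1/\alpha}$ is at most $2v$ and satisfies $F(x)\ge cy^\alpha$, so $q(y)\le x$. In turn, $cy^\alpha\le F(q(y))\le c(1+\varepsilon_0)q(y)^\alpha$. Hence
$$(1+\varepsilon_0)^{-1/\alpha}\le q(y)/y\le(1-\varepsilon_0)^{-1/\alpha},$$
which gives the bound on $\omega$.

If $T_n\le s_-$, then every $V_i$ with $i\le n$ is at most $2s$, so $S_n\le e^{\omega(2s)}T_n\le s$. If $S_n\le s$, then every such $V_i$ is less than $2s$ because $q(2s)>s$, so $T_n\le e^{\omega(2s)}S_n\le s_+$. This proves \eqref{inclusion}. The case $n=1$ gives $cs_-^\alpha\le F(s)\le cs_+^\alpha$. Therefore $\varepsilon(v)\le e^{\alpha\omega(2v)}-1$ for small $v$, which gives the bound on $\varepsilon$.
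\end{proof}

The final lemma supplies the smoothing in the proof of Theorem \ref{main}.

\begin{lemma}\label{cf}
If $R\sim\Beta(u,\alpha)$ and $a=\min\{\alpha,1\}$, then $|\EE[R^{\mathrm{i}y}]|\le(1+y^2/u^2)^{-a/2}$ for all real $y$.
\end{lemma}

\begin{proof}
The function $\ell(v)=\log(1+y^2/v^2)$ is nonincreasing and convex on $(0,\infty)$, so $\ell(v)-\ell(v+\alpha)\ge a(\ell(v)-\ell(v+1))$. We have
$$\EE[R^{\mathrm{i}y}]=\frac{\Gamma(u+\mathrm{i}y)\Gamma(u+\alpha)}{\Gamma(u)\Gamma(u+\alpha+\mathrm{i}y)},\qquad\log\left|\frac{\Gamma(v)}{\Gamma(v+\mathrm{i}y)}\right|^2=\sum_{k\ge0}\ell(v+k),$$
the second identity being a consequence of Euler's product for the gamma function. Hence
$$-\log\big|\EE[R^{\mathrm{i}y}]\big|^2=\sum_{k\ge0}\big(\ell(u+k)-\ell(u+k+\alpha)\big)\ge a\,\ell(u),$$
as required.
\end{proof}

\end{document}
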